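# Active Learning with Logged Data from an Unknown Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic active learning when the learner also holds a logged dataset whose labels were revealed by a policy it does not know. Existing guarantees for this problem need the exact logging probabilities. We assume only that each probability lies between two known bounds. The policy may be arbitrarily complex and may depend on the label. For every choice of bounds, log size and noise level, we determine the minimax label complexity over classes of VC dimension $d$, up to logarithmic factors. The result shows that a log too biased to learn from on its own can still reduce the number of queries exponentially. This saving is attained even by an algorithm that is told nothing about the policy.

## 1 Introduction

A learner wants a classifier that is accurate on a whole population. It has a log of past cases in which only some labels were recorded, and it can pay for the labels of fresh cases. Yan, Chaudhuri and Javidi (2018) introduced this problem. They showed that the log reduces the number of labels bought, provided the learner knows the probability with which each logged label was revealed. They left open what can be done without this knowledge.

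In the examples that motivate the problem, such knowledge is rare. A doctor choosing whom to treat, or a judge choosing whom to release, does not write down a probability. Both may also use information that is missing from the record, so whether an outcome is seen can depend on the outcome itself.

One response is to estimate the probabilities, but this needs a correct model of the policy. Without one, no log size guarantees accurate error estimates (Robins and Ritov, 1997). Another response is to discard the log. If the best classifier has error $\nu$, excess error $\epsilon$ then costs about $d\nu^2/\epsilon^2+d/\epsilon$ queries in the worst case (Hanneke and Yang, 2015; Hanneke, 2025).

How much is a log worth when its policy is unknown? We describe the learner's knowledge by an *envelope*: the probability of revealing a label at $x$ lies in $[a(x),b(x)]$. We give one formula for the label complexity under every envelope, with matching upper and lower bounds. For example, suppose the log has $m$ examples, $b=\Gamma a$, and $\epsilon\lesssim\nu\min\{1,\Gamma-1\}$. Up to logarithmic factors, the formula becomes

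$$
\frac{d\nu^2}{\epsilon^2}\;+\;\frac d\epsilon\min\{1,\Gamma\nu\}\;+\;\frac d\epsilon\Pr\Big(m\,a(X)\lesssim\frac d\epsilon\Big).\tag{1}
$$

The first term is the cost of measuring small differences between noisy labels, and no amount of logged data reduces it. The other two replace $d/\epsilon$, the cost of searching the whole population for small regions that matter. The learner now searches only where the log is thin, and in a further region of mass $\Gamma\nu$.

Our algorithm uses the log to learn a classifier that may abstain, and then makes two rounds of queries where it abstains. The lower bound holds even for policies that do not depend on the label. We also give an algorithm that needs no envelope, and a characterization that applies to individual hypothesis classes.

## 2 Preliminaries

### 2.1 Problem Setup

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $D_X$, and let $\eta_y(x)=\Pr(Y=y\mid X=x)$. The class $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. The error of a classifier is $l(h)=\Pr(h(X)\ne Y)$, and $\nu\in(0,1]$ is an upper bound on $l^\star=\inf_{h\in\mathcal H}l(h)$.

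The log consists of $m$ i.i.d. triples $(X,Y,Z)$, with $m$ even for simplicity. Here $(X,Y)\sim D$ and $\Pr(Z=1\mid X,Y)=Q(X,Y)$. The learner sees $X$ and $Z$, and sees $Y$ only if $Z=1$. It does not know $Q$, but it knows functions $a,b:\mathcal X\to[0,1]$ with

$$a(x)\le Q(x,y)\le b(x)\qquad\text{for all }x,y.$$

A policy is *unconfounded* if $Q(x,y)$ does not depend on $y$. The setting of Yan et al. (2018) is $a=b$. An arbitrary policy with overlap $q$ is $a=q$, $b=1$. Regions where $a=0$ are allowed.

The learner also receives an online i.i.d. sample from $D$, of any finite size it chooses, and may query labels in that sample. It outputs a classifier $\hat h$, which may be randomized and need not belong to $\mathcal H$. The error $l(\hat h)$ averages over this randomization. We measure the excess error $l(\hat h)-l^\star$ and the number of queries.

Our main algorithm uses $\nu$ and the distribution of $(a(X),b(X))$, much as Yan et al. (2019) use the distribution of the logging probabilities. The algorithm of Section 5.1 uses neither.

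### 2.2 Background on Selective Classifiers

A selective classifier $\pi$ assigns to each $x$ probabilities $\pi_0(x),\pi_1(x),\pi_\perp(x)$ of predicting $0$, predicting $1$ and abstaining. Let $A\sim\pi(X)$ be its action. Its abstention rate is $r(\pi)=\Pr(A=\perp)$. Its regret against $h$, on the examples where it predicts, is

$$
\begin{aligned}
\operatorname{reg}(\pi,h)&=\mathbb E\big[\mathbf 1\{A\ne\perp\}(\mathbf 1\{A\ne Y\}-\mathbf 1\{h(X)\ne Y\})\big]\\
&=\mathbb E\big[\pi_{1-h(X)}(X)\,(2\eta_{h(X)}(X)-1)\big].
\end{aligned}\tag{2}
$$

If the regret is small against every $h\in\mathcal H$, it remains only to learn where $\pi$ abstains.

**Additional notation.** Throughout, $\epsilon,\delta\in(0,1/4]$, and

$$L(k)=d\ln(e+k/d)+\ln(1/\delta),\qquad \bar L=d\ln(1/\epsilon)+\ln(1/\delta).$$

The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 3 Algorithm

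### 3.1 Main Ideas

#### Key Idea 1: Measuring What the Log Can Resolve

Call $|2\eta_1(x)-1|$ the margin at $x$. A margin can be hidden from the log in two ways. The policy can cancel any margin up to $(b-a)/(b+a)$ by revealing the minority label more often. Sampling noise hides margins up to about $\tau/a$, where $\tau\approx d/(m\epsilon)$. For $\tau>0$ we therefore define the *resolution*

$$
\kappa(x)=\min\Big\{1,\ \max\Big\{\frac{b(x)-a(x)}{b(x)+a(x)},\ \frac{\tau}{a(x)}\Big\}\Big\},
$$

with $\kappa(x)=1$ if $a(x)=0$. For $\gamma\in(0,1]$, put $\kappa_\gamma=\min\{\kappa,\gamma\}$ and

$$
W(\gamma)=\max\big\{\mathbb E[\phi\,\kappa_\gamma]\ :\ \phi:\mathcal X\to[0,1],\ \ \mathbb E[\phi\,(1-\kappa_\gamma)]\le\nu\big\}.\tag{3}
$$

This is a fractional knapsack problem. It measures how much excess error can be hidden using margins at most $\gamma$ and a noise budget of order $\nu$. The function $W$ is nondecreasing, and $W(\gamma)\le\gamma$.

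#### Key Idea 2: One-Sided Evidence

Where $\kappa$ is large, the log does not estimate the probability of a label. It still bounds that probability from above, since $\mathbb E[Z\mathbf 1\{Y=y\}/a(X)\mid X]\ge\eta_y(X)$.

If this bound is small for one label, the other label is safe to predict. If it is large for both, we abstain. In the second case both labels have probability at least of order $a/b$, so the abstention can be charged to errors of the best classifier.

#### Key Idea 3: Two Committees with Conserved Weight

The rule just described uses conditional expectations, which cannot be learned without a model. We only need its two consequences to hold on average against each classifier.

We keep two weights for each classifier $f$. The weight $u(f)$ grows when we contradict $f$ and the evidence supports $f$. The weight $v(f)$ grows when we abstain and the evidence does not contradict $f$. We choose the action probabilities so that the total weight stays exactly constant, whatever the evidence. No single weight can then become large, which gives both guarantees at a fast rate.

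### 3.2 Details of the Algorithm

The first procedure takes a region $G$, a scale $\tau\in(0,1]$, and $2k$ examples $(X,B^0,B^1)$, where $B^y\in[0,1]$ is evidence for label $y$.

**Procedure Screen**

1. Let $F\subseteq\mathcal H$ contain one classifier for each labeling of the first $k$ instances that $\mathcal H$ realizes. Set $u(f)=v(f)=1$ for $f\in F$, and $\theta=\tau/32$.
2. Index the other examples by $t=1,\dots,k$. At step $t$, let $U_y(x)=\sum_{f:f(x)=y}u(f)$ and $V_y(x)=\sum_{f:f(x)=y}v(f)$. Let $\pi^t$ abstain outside $G$, and on $G$ let
$$(\pi^t_0,\pi^t_1,\pi^t_\perp)\ \propto\ (U_0V_0,\ U_1V_1,\ 2U_0U_1).$$
If $X_t\in G$, update every $f\in F$, writing $y=f(X_t)$:
$$
\begin{aligned}
u(f)&\leftarrow u(f)\big(1+\pi^t_{1-y}(X_t)(B_t^{y}-\theta)\big),\\
v(f)&\leftarrow v(f)\big(1-\tfrac12\pi^t_\perp(X_t)(B_t^{1-y}-\theta)\big).
\end{aligned}
$$
3. Return $\frac1k\sum_{t=1}^k\pi^t$.

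The second procedure fills in the abstentions of a selective classifier $\pi$ by querying labels. It does not use $\nu$ or the envelope.

**Procedure Complete**

1. Draw $2\lceil\bar L/\epsilon\rceil$ online instances, with an action $A\sim\pi(X)$ for each. Query those with $A=\perp$. Run Screen on the instances $(X,A)$, with region $\{A=\perp\}$, scale $1$ and $B^y=\mathbf 1\{A=\perp,Y=y\}$. Call the result $\pi'$.
2. For each later instance draw $A\sim\pi(X)$ and $A'\sim\pi'(X,A)$. Call the instance *undecided* if $A=A'=\perp$. Let $\lambda=\ln(8/\delta)$, let $\hat r$ be the undecided fraction of $\lceil2\lambda/\epsilon\rceil$ fresh instances, and set $\bar r=2\hat r+\epsilon$.
3. Draw $\lceil4(d+\lambda)\bar r/\epsilon^2\rceil$ fresh instances and query the undecided ones. Let $\hat g\in\mathcal H$ minimize the empirical error on them.
4. Return the classifier that outputs the first of $A,A',\hat g(X)$ that is not $\perp$.

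The main algorithm trusts the log on one region, treats it as one-sided evidence on a second, and ignores it on a third.

**Algorithm 1: Active learning with an unknown logging policy**

1. Set $\tau=L(m)/(m\epsilon)$ and compute $\kappa$ and $W$. Let $\gamma_0$ be the largest of $\frac12,\frac14,\dots$ with $W(\gamma_0)\le\epsilon$. Let $\Gamma_0=2+2W(1)/\nu$.
2. Partition $\mathcal X$ into
$$G_1=\{\kappa\le\gamma_0\},\quad G_2=\{\gamma_0<\kappa\le1-1/\Gamma_0\},\quad G_3=\{\kappa>1-1/\Gamma_0\}.$$
If $\tau\ge1$, then $G_3=\mathcal X$; skip steps 3 and 4.
3. Run Screen on the log with region $G_2$ and scale $\tau$. Use $B^y=\tau Z\mathbf 1\{Y=y\}/a(X)$ on $G_2$, and $B^y=0$ elsewhere.
4. With $F$ from step 3, let $\hat f\in F$ minimize the sum, over the second half of the log, of
$$\zeta(f)=-Z\,\mathbf 1\{X\in G_1,\ f(X)\ne Y\}\,\ln\big(1-\tau/a(X)\big).$$
5. Let $\pi$ predict with $\hat f$ on $G_1$, follow the output of Screen on $G_2$, and abstain on $G_3$.
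6. If $W(1)<\epsilon$, output $\pi$ with abstentions replaced by $0$. Otherwise output Complete$(\pi)$, run with confidence parameter $\delta/2$.

## 4 Analysis

### 4.1 Consistency

The output is accurate for every policy in the envelope, confounded or not.

**Theorem 1.** *There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, Algorithm 1 outputs $\hat h$ with $l(\hat h)\le l^\star+c_0\epsilon$.*

### 4.2 Label Complexity

The following quantity takes the place of the disagreement coefficient. It depends on $\mathcal H$ only through the value of $d$ used in $\tau$.

**Definition 2.** The *query coefficient* is

$$
\Psi_\tau(\epsilon)=\sup\Big\{\frac{W(\gamma)}{\epsilon\gamma^2}\ :\ 0<\gamma\le1,\ W(\gamma)\ge\epsilon\Big\},
$$

with $\Psi_\tau(\epsilon)=0$ if $W(1)<\epsilon$.

**Theorem 3.** *Let $\tau=L(m)/(m\epsilon)$ and $\nu_0=\min\{\nu,\epsilon/\gamma_0\}$. If $\Psi_\tau(\epsilon)=0$, Algorithm 1 makes no queries. Otherwise, with probability at least $1-\delta$, the number of queries is at most*

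$$
c_1\Big[\Big(d+\ln\frac1\delta\Big)\frac{\nu_0^2}{\epsilon^2}+\bar L\,\frac{\nu_0+W(1)}{\epsilon}\Big]\ \le\ c_2\,\bar L\,\Psi_\tau(\epsilon),
$$

*where $c_1,c_2$ are absolute constants.*

### 4.3 Lower Bound

The same coefficient gives a lower bound for every envelope.

**Theorem 4.** *Fix any atomless $D_X$, any envelope $(a,b)$, and any $m,d,\nu,\epsilon$. Let $\tau=d/(40m\epsilon)$ and $0\le n<d\,\Psi_\tau(\epsilon)/160$. There is a finite class $\mathcal H$ of VC dimension at most $d$ with the following property. For every learner that makes at most $n$ queries, there are a distribution with marginal $D_X$ and $l^\star\le\nu$, and an unconfounded policy in the envelope, such that*

$$\Pr\big(l(\hat h)>l^\star+\epsilon/64\big)>1/8.$$

Thus the minimax label complexity is $d\,\Psi_\tau(\epsilon)$ with $\tau\approx d/(m\epsilon)$. For constant $\delta$, the two bounds differ by a constant factor in the accuracy, a factor $O(\ln(1/\epsilon))$ in the number of queries, and a factor $O(\ln(e+m/d))$ in the log size. The hard class can be realized by halfspaces in $2d$ features.

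### 4.4 Remarks

We first evaluate the coefficient when the logging probabilities are known up to a factor $\Gamma$. This gives the precise form of (1).

**Corollary 5.** *Suppose $b=\Gamma a$ and $\epsilon\le\nu\frac{\Gamma-1}{\Gamma+1}$. Put*

$$\Phi(\tau)=\frac{\nu^2}{\epsilon^2}+\frac{\min\{1,\Gamma\nu\}+\Pr(a(X)\le\tau)}{\epsilon}.$$

*Then $\Phi(\tau)/c\le\Psi_\tau(\epsilon)\le c\,\Phi(2\tau)$ for every $\tau>0$.*

We now compare with three alternatives, taking $\delta$ constant.

The first is to discard the log. This is the envelope $a=0$, for which $\kappa\equiv1$ and $\Psi_\tau(\epsilon)$ is of order $\nu^2/\epsilon^2+1/\epsilon$. Suppose instead that we know only $Q\ge0.1$, and that $\nu$ is a large constant times $\epsilon$. Queries alone cost $\Omega(d/\epsilon)$, and the log alone is insufficient at any size. A log of size $\tilde O(d/\epsilon)$ together with $O(d\ln(1/\epsilon))$ queries is enough.

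The second is to treat approximate probabilities as exact. If $Q\equiv q$ is known, no queries are needed once $mq$ exceeds $\tilde O(d(\nu+\epsilon)/\epsilon^2)$. This saving is fragile. For $\epsilon\ll\nu$ and an arbitrarily large log, the label complexity jumps from $0$ to order $d\nu^2/\epsilon^2$ as $\Gamma-1$ passes through order $\epsilon/\nu$. So a relative error of order $\epsilon/\nu$ in the probabilities removes the entire saving in this term.

The third is to obtain the exact policy and use the algorithms of Yan et al. (2018, 2019). Their bounds carry a disagreement coefficient, which can be as large as order $1/\nu$. Ours have no such factor, although their distribution-dependent bounds can be smaller on favorable instances. Moreover, exact knowledge is sometimes of no use. Suppose $d/\epsilon\ll mq\ll d\nu/\epsilon^2$ and $\Gamma\le\nu/\epsilon$. Then the known policy $Q\equiv q$ and the envelope $[q,\Gamma q]$ have the same label complexity, $\tilde\Theta(d\nu^2/\epsilon^2)$.

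## 5 Extensions

### 5.1 Learning Without an Envelope

A learner with a fixed budget needs no information about the policy. It can make the most cautious assumption that its budget allows.

**Theorem 6.** *Suppose $\tau=L(m)/(m\epsilon)\le1$. There is an algorithm that receives only $\mathcal H,\epsilon,\delta,n$ and the data, makes at most $n$ queries, and has the following guarantee. Let $q\ge\tau$ be any number with $\Pr(Q(X,Y)<q)\le\epsilon$, and let*

$$\rho=\min\Big\{\nu+\Pr(Z=0),\ \ \nu\,\frac{\sup Q}{q}\Big\},$$

*omitting the second entry if no such $q$ exists. If*

$$n\ge c\Big[\Big(d+\ln\frac1\delta\Big)\frac{\nu^2}{\epsilon^2}+\bar L\Big(1+\frac\rho\epsilon\Big)\Big],$$

*then $l(\hat h)\le l^\star+c\epsilon$ with probability at least $1-\delta$.*

The second entry attains (1) for the envelope $[q,\Gamma q]$ without knowledge of $q$, $\Gamma$ or $\nu$. The first entry needs no overlap, and covers deterministic policies of arbitrary complexity.

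For a deterministic unconfounded policy with $\Pr(Z=0)\ge\nu\ge\epsilon$, Theorem 4 with $a=b$ gives a lower bound of order $d\nu^2/\epsilon^2+d\Pr(Z=0)/\epsilon$. In the minimax sense, not knowing such a policy therefore costs at most a logarithmic factor.

### 5.2 Individual Hypothesis Classes

Theorem 4 concerns the hardest class of a given dimension. For constant envelopes we can describe the effect of the log on each class separately.

Let $\Lambda(\nu,\epsilon,\delta)$ be the least query budget with which a learner without a log reaches excess error $\epsilon$ over $\mathcal H$, with probability $1-\delta$, for every $D$ with $l^\star\le\nu$. Let $\Lambda^{\log}(\nu,\epsilon,\delta)$ be the same quantity with a log of size $m$ from an arbitrary policy with values in $[q,\Gamma q]\subseteq(0,1]$.

**Theorem 7.** *Suppose $\Gamma\ge3$, $\epsilon\le\Gamma\nu\le1$ and $mq\ge cL(m)/\epsilon$. Suppose also that all classifiers in $\mathcal H$ agree at some point $x_0$. Then*

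$$
\Lambda\Big(\frac1\Gamma,\frac{4\epsilon}{\Gamma\nu},\delta\Big)\ \le\ \Lambda^{\log}(\nu,\epsilon,\delta)\ \le\ \Lambda\Big(\frac1\Gamma,\frac{\epsilon}{1028\,\Gamma\nu},\frac\delta3\Big).
$$

*The lower bound holds for every $m$. The upper bound does not need $x_0$.*

For each such class, the log thus has the effect of shrinking the population to a fraction $\Gamma\nu$ of its size. Both $\nu$ and $\epsilon$ are divided by $\Gamma\nu$, and no logarithmic factor is lost in the number of queries.

## 6 Related Work

The closest work is that of Yan et al. (2018), who introduced the model, and Yan et al. (2019), who improved its guarantees by controlling the variance of importance weights. Both assume a known, unconfounded policy.

Without a log, Hanneke (2025) proved the bound $O(d\nu^2/\epsilon^2)+\tilde O(d\min\{\mathfrak s,1/\epsilon\})$, where $\mathfrak s$ is the star number. The idea of isolating a region of mass $O(\nu)$ and learning it separately, which Complete uses, comes from that paper. Our lower bound builds on the standard constructions for noise (Kääriäinen, 2006; Beygelzimer et al., 2009) and for search (Dasgupta, 2005; Hanneke and Yang, 2015). Beygelzimer et al. (2016) reduce the cost of search with an oracle that supplies correct counterexamples. Here a passive, noisy and biased log plays that role.

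Selective classifiers have been used for active learning by Zhang and Chaudhuri (2014), Gelbhart and El-Yaniv (2019), and Puchkin and Zhivotovskiy (2021). Abstention gives fast rates when it has a fixed cost (Neu and Zhivotovskiy, 2020; Bousquet and Zhivotovskiy, 2021), and it protects against covariate shift (Goldwasser et al., 2020). Screen gives separate bounds on regret and abstention from one-sided evidence. Its design follows defensive forecasting (Vovk et al., 2005) and the conserved weights of specialist algorithms (Freund et al., 1997). When $u=v$, its action rule is query by committee (Seung et al., 1992).

Bounds on unknown selection probabilities are standard in sensitivity analysis (Manski, 1989; Tan, 2006; Aronow and Lee, 2013; Kallus and Zhou, 2018), where no further labels are bought. Chen et al. (2021) and Gao et al. (2026) prove limits on how much observational data can help an experiment estimate treatment effects. The first term of (1) is a limit of the same kind. The weights in step 4 of Algorithm 1 are a form of logarithmic smoothing (Sakhi et al., 2024). The last step of our lower bound is the randomization argument of Robins and Ritov (1997).

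## 7 Conclusion and Future Work

We determined, up to logarithmic factors, the minimax label complexity of active learning with logged data for every envelope on the logging policy. Reducing the cost of measurement requires accurate logging probabilities. Reducing the cost of search requires only crude ones, and a learner with a fixed budget need not be told them.

Several questions remain. Our output is randomized and improper, and Screen maintains weights on a cover that can be exponentially large in $d$. We have not removed the logarithmic gaps in Section 4.3. Theorem 7 covers only constant envelopes, and a characterization for each class under each envelope is open.

## A Preliminaries

**Fact 8.** *Let $\xi_1,\dots,\xi_k\in[0,1]$ be adapted to a filtration, with conditional expectations $\mathbb E_t$. Put $S=\sum_t\xi_t$ and $M=\sum_t\mathbb E_{t-1}\xi_t$. Each of the inequalities $S\le2M+\lambda$ and $M\le2S+2\lambda$ fails with probability at most $e^{-\lambda}$.*

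*Proof.* On $[0,1]$ we have $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. Hence $e^{S-2M}$ and $e^{M/2-S}$ have expectation at most $1$. Apply Markov's inequality. ∎

In particular, let $\hat r$ be the frequency of an event of probability $r$ in $\lceil2\lambda/\epsilon\rceil$ independent trials. With probability at least $1-2e^{-\lambda}$, the estimate $\bar r=2\hat r+\epsilon$ satisfies

$$r\le\bar r\le4r+2\epsilon.\tag{4}$$

**Fact 9** (standard VC bounds; see Anthony and Bartlett, 1999). *Consider $k$ i.i.d. examples.*

*(a) The class $\mathcal H$ realizes at most $\exp(2d\ln(e+k/d))$ labelings of them.*

*(b) With probability at least $1-\delta$, any $h,h'\in\mathcal H$ that agree on them satisfy $\Pr(h(X)\ne h'(X))\le cL(k)/k$.*

*(c) With probability at least $1-\delta$, every empirical risk minimizer has excess error at most $c\sqrt{(d+\ln(1/\delta))/k}$.*

Dividing $\delta$ by a constant changes $L(k)$ and $\bar L$ by at most a constant factor. We use this in union bounds without further comment.

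## B Deviation Bounds

The first lemma is the main tool. It makes no assumption on how the evidence relates to the labels.

**Lemma 10.** *Run Screen on $2k$ i.i.d. examples, and let $\beta_y(x)=\mathbb E[B^y\mid X=x]/\tau$. With probability at least $1-\delta$, its output $\pi$ satisfies, for all $h\in\mathcal H$,*

$$\mathbb E\big[\pi_{1-h(X)}(X)(2\beta_{h(X)}(X)-1)\big]\le\frac{cL(k)}{k\tau},\tag{5}$$

$$\mathbb E\big[\mathbf 1_G(X)\pi_\perp(X)\big]\le512\,\mathbb E\big[\mathbf 1_G(X)\beta_{1-h(X)}(X)\big]+\frac{cL(k)}{k\tau}.\tag{6}$$

*In particular, if $\beta_y\ge\eta_y$ on $G$ for both $y$, then (5) bounds $\operatorname{reg}(\pi,h)$.*

*Proof.* Condition on the first $k$ examples, and put $\lambda=\ln(8|F|/\delta)$. By Fact 9(a), $\lambda\le cL(k)$.

*Conservation.* Every update factor is at least $1/2$, so the weights stay positive and $\pi^t$ is well defined. Its definition gives $\pi^t_{1-y}U_y=\frac12\pi^t_\perp V_{1-y}$ on $G$, for both $y$. An update therefore changes $\sum_f(u(f)+v(f))$ by

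$$\sum_{y\in\{0,1\}}(B_t^y-\theta)\big(\pi^t_{1-y}U_y-\tfrac12\pi^t_\perp V_{1-y}\big)(X_t)=0.$$

The total weight stays equal to $2|F|$. Hence the final weights satisfy $\ln u(f)\le\lambda$ and $\ln v(f)\le\lambda$.

Below we apply Fact 8 four times for each $f\in F$. These applications all hold with probability at least $1-\delta/2$. We also use $\ln(1+z)\ge z/2$ on $[0,1]$ and $\ln(1-z)\ge-2z$ on $[0,\frac12]$.

*Regret.* Fix $f$. Let $p_t=\pi^t_{1-f(X_t)}(X_t)$, which vanishes outside $G$, and let $z_t=B_t^{f(X_t)}$. The update factor of $u(f)$ is

$$1+p_t(z_t-\theta)\ge(1+p_tz_t)(1-p_t\theta).$$

Taking logarithms and summing gives $\sum p_tz_t\le4\theta\sum p_t+2\lambda$. By Fact 8 and $\theta=\tau/32$,

$$
\sum_t\mathbb E_{t-1}[p_tz_t]\le8\theta\sum_tp_t+6\lambda\le\frac\tau2\sum_t\mathbb E_{t-1}[p_t]+7\lambda.
$$

The function $\pi^t$ is determined before example $t$, and $\pi$ is the average of the $\pi^t$. So the left side equals $k\tau\,\mathbb E[\pi_{1-f(X)}\beta_{f(X)}]$, and the sum on the right equals $k\,\mathbb E[\pi_{1-f(X)}]$. This proves (5) for $f$, with right side $14\lambda/(k\tau)$.

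*Abstention.* Now let $p_t=\mathbf 1_G(X_t)\pi^t_\perp(X_t)$ and $z_t=B_t^{1-f(X_t)}$. The update factor of $v(f)$ is at least $(1-p_tz_t/2)(1+p_t\theta/2)$. Therefore $\frac\theta4\sum p_t\le\sum p_tz_t+\lambda$. By Fact 8,

$$
\sum_t\mathbb E_{t-1}[p_t]\le\frac{256}\tau\Big(\sum_tp_tz_t+\lambda\Big)+2\lambda\le\frac{512}\tau\sum_t\mathbb E_{t-1}[p_tz_t]+\frac{514\lambda}\tau.
$$

Since $p_t\le\mathbf 1_G(X_t)$, this proves (6) for $f$.

*From $F$ to $\mathcal H$.* By Fact 9(b), with probability at least $1-\delta/2$, each $h\in\mathcal H$ agrees with some $f\in F$ outside a set of mass $cL(k)/k$. Since $\beta_y\le1/\tau$, replacing $f$ by $h$ changes the expectations in (5) and (6) by at most $cL(k)/(k\tau)$.

The last claim follows from (2), because $\pi$ predicts only on $G$. ∎

The second lemma handles the region where the log is trusted. Write $l_1(h)=\Pr(X\in G_1,\ h(X)\ne Y)$.

**Lemma 11.** *In Algorithm 1 with $\tau<1$, with probability at least $1-\delta$, every $h\in\mathcal H$ with $l(h)\le2\nu$ satisfies $l_1(\hat f)\le l_1(h)+c\epsilon$.*

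*Proof.* Let $k=m/2$ and $E_f=\{X\in G_1,\ f(X)\ne Y\}$. On $G_1$ we have $\tau/a\le\kappa\le\frac12$ and $1\le Q/a\le\frac{1+\kappa}{1-\kappa}$. Convexity gives $\frac{1+\kappa}{(1-\kappa)^2}\le1+10\kappa$ on $[0,\frac12]$. Hence, for fixed $f$,

$$\mathbb E\,e^{-\zeta(f)}=1-\tau\,\mathbb E\Big[\frac Qa\mathbf 1_{E_f}\Big]\le e^{-\tau l_1(f)},$$

$$\mathbb E\,e^{\zeta(f)}=1+\tau\,\mathbb E\Big[\frac{Q/a}{1-\tau/a}\mathbf 1_{E_f}\Big]\le\exp\big(\tau\,\mathbb E[(1+10\kappa)\mathbf 1_{E_f}]\big).$$

Let $\lambda=\ln(4|F|/\delta)$. By Markov's inequality, with probability at least $1-\delta/2$, all $f\in F$ satisfy

$$k\tau\,l_1(f)-\lambda\le\sum_t\zeta_t(f)\le k\tau\,\mathbb E[(1+10\kappa)\mathbf 1_{E_f}]+\lambda.$$

Use the minimality of $\hat f$, pass from $F$ to $\mathcal H$ by Fact 9(b), and note that $L(k)/(k\tau)\le2\epsilon$. This gives, for all $h\in\mathcal H$,

$$l_1(\hat f)\le l_1(h)+10\,\mathbb E[\kappa\mathbf 1_{E_h}]+c\epsilon.$$

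If $l(h)\le2\nu$, then $\phi=\frac12\Pr(E_h\mid X)$ is feasible in (3). Since $\kappa=\kappa_{\gamma_0}$ on $G_1$, we get $\mathbb E[\kappa\mathbf 1_{E_h}]\le2W(\gamma_0)\le2\epsilon$. ∎

## C Technical Lemmas

We first bound the cost of filling in the abstentions.

**Lemma 12.** *Let $\pi$ be a fixed selective classifier and $r=r(\pi)$. With probability at least $1-\delta$, the output of Complete satisfies*

$$l(\hat h)\le l(h)+\operatorname{reg}(\pi,h)+c\epsilon\qquad\text{for all }h\in\mathcal H,$$

*and the number of queries is at most*

$$c\Big[\Big(d+\ln\frac1\delta\Big)\frac{\min\{\nu,r\}^2}{\epsilon^2}+\bar L\Big(1+\frac r\epsilon\Big)\Big].$$

*Proof.* We use seven events, each failing with probability at most $\delta/8$.

Let $k=\lceil\bar L/\epsilon\rceil$. Then

$$d\ln(e+k/d)\le d\ln(1/\epsilon)+d\ln(e+2\bar L/d)\le3\bar L,$$

so $L(k)/k\le4\epsilon$. By Fact 8, step 1 makes at most $4kr+\lambda$ queries.

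Given $X$, the action $A$ is independent of $Y$. So $\beta_y=\eta_y$ on the region $\{A=\perp\}$. Let $r'$ be the probability that an instance is undecided. Lemma 10 gives

$$\operatorname{reg}(\pi',h)\le c\epsilon\ \text{ for all }h\in\mathcal H,\qquad r'\le\min\{r,\ 512\nu+c\epsilon\}.$$

By (4), $r'\le\bar r\le4r'+2\epsilon$. Suppose step 3 draws $N$ instances and queries $K$ of them. By Fact 8,

$$Nr'/2-\lambda\le K\le2Nr'+\lambda.$$

The right side is at most $c(d+\lambda)(1+r'/\epsilon)^2$. Together with step 1, this proves the query bound.

Let $l'$ denote error conditional on being undecided. Splitting according to which of $A,A',\hat g$ makes the prediction gives

$$l(\hat h)-l(h)=\operatorname{reg}(\pi,h)+\operatorname{reg}(\pi',h)+r'\big(l'(\hat g)-l'(h)\big).$$

If $r'\le\epsilon$, the last term is at most $\epsilon$. Otherwise $Nr'\ge4\lambda$, so $K\ge Nr'/4\ge(d+\lambda)(r'/\epsilon)^2$. Given $K$, the queried examples are i.i.d. from the conditional distribution. Fact 9(c) then bounds the last term by $c\epsilon$. ∎

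Next we describe what Algorithm 1 extracts from the log.

**Lemma 13.** *With probability at least $1-\delta/2$, the selective classifier $\pi$ in step 5 of Algorithm 1 satisfies:*

*(a) $\operatorname{reg}(\pi,h)\le c\epsilon$ for all $h\in\mathcal H$ with $l(h)\le2\nu$;*

*(b) $\min\{\nu,r(\pi)\}\le\nu_0$ and $r(\pi)\le c(\nu_0+W(1)+\epsilon)$.*

*Proof.* On $G_2$ we have $\tau/a\le\kappa<1$ and $b/a\le\frac{1+\kappa}{1-\kappa}\le2\Gamma_0$. So the evidence lies in $[0,1]$, and $\eta_y\le\beta_y\le2\Gamma_0\eta_y$ on $G_2$.

The region $G_1$ contributes at most $c\epsilon$ to the regret by Lemma 11. So does $G_2$ by (5), and $G_3$ contributes nothing. This proves (a).

Let $p=\Pr(G_3)$. We claim that $p<\Gamma_0\nu$. Otherwise $\phi=(\Gamma_0\nu/p)\mathbf 1_{G_3}$ is feasible in (3) for $\gamma=1$. Since $\kappa>\frac12$ on $G_3$, its value is at least $\Gamma_0\nu/2=\nu+W(1)$, a contradiction. Combining this with (6), and taking the infimum over $h$, gives

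$$r(\pi)\le1025\,\Gamma_0\nu+c\epsilon\le c(\nu+W(1)+\epsilon).\tag{7}$$

Also $r(\pi)\le p_0$, where $p_0=\Pr(\kappa>\gamma_0)$. If $p_0=0$ we are done. Otherwise $\phi=\min\{1,\nu/p_0\}\mathbf 1\{\kappa>\gamma_0\}$ is feasible in (3), so

$$\gamma_0\min\{\nu,p_0\}\le W(\gamma_0)\le\epsilon.$$

Thus $\min\{\nu,p_0\}\le\nu_0$, which gives the first part of (b). For the second part, use $r(\pi)\le p_0$ if $p_0\le\nu$, and (7) otherwise. ∎

## D Proof of Consistency

*Proof of Theorem 1.* Work on the event of Lemma 13. Since $l^\star\le\nu<2\nu$, it suffices to compare with classifiers $h$ satisfying $l(h)\le2\nu$.

If $W(1)\ge\epsilon$, the result follows from Lemma 13(a) and Lemma 12, applied conditionally on the log.

If $W(1)<\epsilon$, then $\gamma_0=\frac12$ by monotonicity of $W$, so $\nu_0\le2\epsilon$. Lemma 13(b) gives $r(\pi)\le c\epsilon$. Therefore $l(\hat h)-l(h)\le\operatorname{reg}(\pi,h)+r(\pi)\le c\epsilon$. ∎

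## E Proof of Label Complexity

*Proof of Theorem 3.* Write $\Psi=\Psi_\tau(\epsilon)$. If $\Psi=0$, then $W(1)<\epsilon$ and no queries are made. Otherwise $W(1)\ge\epsilon$, and Lemmas 12 and 13(b) give the first bound.

For the second bound, taking $\gamma=1$ in Definition 2 gives $\Psi\ge W(1)/\epsilon\ge1$. If $\gamma_0<\frac12$, then $W(2\gamma_0)>\epsilon$, so $\Psi\ge1/(4\gamma_0^2)$. This inequality also holds when $\gamma_0=\frac12$. Hence both $\nu_0/\epsilon$ and $\nu_0^2/\epsilon^2$ are at most $1/\gamma_0^2\le4\Psi$. ∎

*Proof of Corollary 5.* For $\gamma\le\frac12$, every feasible $\phi$ has $\mathbb E\phi\le2\nu$, so $W(\gamma)\le2\gamma\nu$. If also $W(\gamma)\ge\epsilon$, then $\gamma\ge\epsilon/(2\nu)$ and $W(\gamma)/(\epsilon\gamma^2)\le4\nu^2/\epsilon^2$. For $\gamma>\frac12$, this ratio is at most $4W(1)/\epsilon$. Where $a>2\tau$ we have $\kappa/(1-\kappa)\le\Gamma$. Thus $W(1)\le\min\{1,\Gamma\nu+\Pr(a\le2\tau)\}$, which proves the upper bound.

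For the lower bound, note that $\kappa\ge\frac{\Gamma-1}{\Gamma+1}\ge\epsilon/\nu$ everywhere. Taking $\gamma=\epsilon/\nu$ and $\phi\equiv\nu$ shows $W(\gamma)\ge\epsilon$. Hence $\Psi_\tau(\epsilon)\ge\max\{\nu^2/\epsilon^2,\ W(1)/\epsilon\}$.

Taking $\phi=\mathbf 1\{a\le\tau\}$ shows $W(1)\ge\Pr(a\le\tau)$. If $\Gamma\ge3$, taking $\phi\equiv\min\{1,\Gamma\nu/2\}$ shows $W(1)\ge\frac14\min\{1,\Gamma\nu\}$. If $\Gamma<3$, then $\Gamma\nu/\epsilon\le3\nu^2/\epsilon^2$. ∎

## F Proof of the Lower Bound

*Proof of Theorem 4.* Choose $\gamma$ such that $w=W(\gamma)\ge\epsilon$ and $n\le dw/(160\epsilon\gamma^2)$. Write $\mu=\kappa_\gamma$. We first allow the policy to depend on the label, and remove this dependence in Step 4.

*Step 1: construction.* The maximum in (3) is attained by taking points in decreasing order of $\mu$. Since $D_X$ is atomless, it is attained by the indicator of a set $R$. Thus

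$$\mathbb E[\mu\mathbf 1_R]=w,\qquad\mathbb E[(1-\mu)\mathbf 1_R]\le\nu.$$

Let $N=\lfloor4w/\epsilon\rfloor\ge4$, so that $\epsilon/4\le w/N\le5\epsilon/16$. Partition $R$ into cells $C_{ji}$, for $j\in[d]$ and $i\in[N]$, each with

$$\mathbb E[\mu\mathbf 1_{C_{ji}}]=s:=\frac w{dN}.$$

The cells with the same $j$ form *block* $j$. For $\sigma\in[N]^d$, let $h_\sigma$ be the indicator of $\bigcup_jC_{j\sigma_j}$, and let $\mathcal H=\{h_\sigma\}$. A shattered set has no point outside $R$ and at most one point in each block. So the VC dimension is at most $d$.

Define $D_\sigma$ as follows. Outside $R$, let $Y=0$. On $R$, let $Y=h_\sigma(X)$ with probability $(1+\mu(X))/2$. Then $l(h_\sigma)\le\nu/2$.

Call $x\in R$ *masked* if $a(x)>0$ and $\mu(x)\le\frac{b(x)-a(x)}{b(x)+a(x)}$. At masked points, set

$$Q(x,y)=a(x)\,\frac{1+\mu(x)}{2\eta_y(x)}.$$

This equals $a$ or $a\frac{1+\mu}{1-\mu}$, so it lies in $[a,b]$. It also gives $\Pr(Z=1,Y=y\mid X=x)=a(1+\mu)/2$ for both $y$. Log entries at masked points therefore carry no information about $\sigma$.

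At all other points set $Q=a$. At unmasked points of $R$, the definition of $\kappa$ gives $a\mu\le\tau$.

*Step 2: decoding.* Draw $\sigma$ uniformly. Let $\varphi_{ji}$ be the $\mu$-weighted average, over $C_{ji}$, of the probability that $\hat h$ predicts $1$. Let $\hat\sigma_j$ maximize $\varphi_{ji}$ over $i$.

The classifier $h_\sigma$ is Bayes optimal. If $\hat\sigma_j\ne\sigma_j$, block $j$ contributes at least $s(1-\varphi_{j\sigma_j}+\varphi_{j\hat\sigma_j})\ge s$ to the excess error. With $\Delta=\#\{j:\hat\sigma_j\ne\sigma_j\}$, we get

$$l(\hat h)-l(h_\sigma)\ge s\Delta.\tag{8}$$

*Step 3: one block.* Fix $j$ and the other coordinates of $\sigma$. Abort the learner if it is about to exceed $4n/d$ queries in block $j$. Let $P_i$ be the law of this truncated run when $\sigma_j=i$. Let $P_0$ be its law when Step 1 is applied to the classifier that is $0$ on all of block $j$ and unchanged elsewhere.

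Call a label *informative* if it is queried, or if it is revealed in the log at an unmasked point. Let $I_i$ be the $P_0$-expectation of the sum of $\mu(X)^2$ over informative labels in $C_{ji}$.

Since $a\mu\le\tau$ at unmasked points, the log contributes at most $m\tau s\le1/128$ to each $I_i$. Queries contribute at most $4n\gamma^2/d$ to $\sum_iI_i$. Hence

$$\bar I:=\frac1N\sum_iI_i\le\frac1{128}+\frac{4n\gamma^2}{dN}\le\frac1{64}.$$

We claim that every event $E$ satisfies

$$P_i(E)\le P_0(E)+4I_i+\sqrt{2I_i}.\tag{9}$$

To see this, present the log entries one at a time, followed by the online phase. Stop just before revealing an informative label in $C_{ji}$ at a point with $\mu>\frac12$. Let $S$ be the event of stopping. By Markov's inequality, $P_0(S)\le4I_i$.

Before stopping, the conditional laws of the observations differ only at informative labels in $C_{ji}$ with $\mu\le\frac12$. Each such label has Kullback–Leibler divergence $\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2$. By the chain rule, the stopped laws satisfy $\mathrm{KL}(P_0\|P_i)\le4I_i$. The event $E\cup S$ is determined by the stopped run, so Pinsker's inequality gives (9).

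Let $E_i$ be the event that the learner is not aborted and $\hat\sigma_j=i$. These events are disjoint. By (9) and concavity,

$$\frac1N\sum_iP_i(E_i)\le\frac1N+4\bar I+\sqrt{2\bar I}\le\frac14+\frac1{16}+\frac1{\sqrt{32}}<\frac12.$$

In any run of the original learner, at most $d/4$ blocks receive more than $4n/d$ queries. Therefore $\mathbb E\Delta\ge d-d/2-d/4=d/4$. Since $\Delta\le d$, we get $\Pr(\Delta\ge d/8)\ge1/7$. By (8),

$$\Pr\big(l(\hat h)\ge l(h_\sigma)+\epsilon/32\big)\ge1/7.\tag{10}$$

*Step 4: an unconfounded policy.* Let $T$ bound the total number of logged and online instances. Partition $\mathcal X$ into $M$ bins of mass $1/M$, and attach to each bin an independent uniform variable on $[0,1]$. Let $\omega(x)$ be the variable of the bin containing $x$, and define

$$y(x)=\mathbf 1\{\omega(x)\le\eta_1(x)\},\qquad Q'(x)=Q(x,y(x)).$$

For fixed $(\sigma,\omega)$, consider the problem with labels $Y=y(X)$ and policy $Q'$. This policy is unconfounded and lies in the envelope. Denote error in this problem by $l'$, and continue to write $l$ for error under $D_\sigma$.

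With probability at least $1-T^2/M$, all instances fall in different bins. Given such instances, and averaging over $\omega$, the data have exactly the law of Step 1. So (10) still holds, up to a loss of $T^2/M$ in probability.

Now condition on $\sigma$, the run, and the variables of the visited bins. Those bins have total mass at most $T/M$. The other bins contribute independent terms in $[0,1/M]$ to $l'(\hat h)$, and the means of these terms are their contributions to $l(\hat h)$. By Chebyshev's inequality, $l'(\hat h)-l(\hat h)\to0$ in probability as $M\to\infty$. The same holds for $h_\sigma$.

For large $M$, the two inequalities

$$l'(h_\sigma)\le\nu,\qquad l'(\hat h)>l'(h_\sigma)+\epsilon/64$$

therefore hold together with probability greater than $1/8$. Some fixed $(\sigma,\omega)$ has the same property, which proves the theorem. ∎

To realize this class by halfspaces, number the cells $z=1,\dots,dN$ and put $z=0$ outside $R$. Use the features $(z,z^2,\dots,z^{2d})$. The union of cells $z_1,\dots,z_d$ is then the halfspace $\prod_j(z-z_j)^2\le0$. Enlarging $\mathcal H$ to all halfspaces can only decrease $l^\star$, so the lower bound persists.

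## G Proofs of the Extensions

*Proof of Theorem 6.* Run Screen on the log, with region $\mathcal X$, to produce the following list.

- $\pi^{(0)}$ uses scale $1$ and evidence $B^y=\mathbf 1\{Z=0\text{ or }Y=y\}$.
- For each $j\ge1$ with $\tau_j:=2^{j-1}\tau\le1$, $\pi^{(j)}$ uses scale $\tau_j$ and evidence $B^y=Z\mathbf 1\{Y=y\}$.

Use unlabeled instances to obtain estimates $\bar r_j$ of $r(\pi^{(j)})$ that all satisfy (4) with probability at least $1-\delta/4$. Let $C$ be a constant for which the query bound of Lemma 12 holds when Complete is run with confidence parameter $\delta/2$. Choose the first $j$ with

$$C\bar L(1+\bar r_j/\epsilon)\le n/2,\tag{11}$$

and run Complete on $\pi^{(j)}$. If there is no such $j$, or if the budget would be exceeded, output any classifier.

Apply Lemma 10 to candidate $j$ with failure probability $2^{-j}\delta/8$. The additive terms in (5) and (6) are at most $cL(m)/m\le c\epsilon$ for $j=0$. For $j\ge1$ they are at most $c(L(m)+j)/(2^{j-1}m\tau)\le c\epsilon$.

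For $j=0$, we have $\beta_y\ge\eta_y$ and $\mathbb E\beta_{1-h(X)}\le l(h)+\Pr(Z=0)$. So $\pi^{(0)}$ has regret at most $c\epsilon$ and abstention rate at most $512(\nu+\Pr(Z=0))+c\epsilon$.

For $j\ge1$, we have $\beta_y(x)=\eta_y(x)Q(x,y)/\tau_j$. If $\tau_j\le q$, then

$$\eta_y(x)\le\beta_y(x)+\eta_y(x)\mathbf 1\{Q(x,y)<q\}.$$

By (2) and (5), the regret is at most $c\epsilon+2\Pr(Q<q)\le c\epsilon$. Let $j^\star$ be the index with $q/2<\tau_{j^\star}\le q$. By (6), $r(\pi^{(j^\star)})\le1024\,\nu\sup Q/q+c\epsilon$.

By the assumption on $n$, (11) holds for $j=0$ or for $j=j^\star$, according to which entry attains $\rho$. The chosen index is no larger than that index, so its regret is at most $c\epsilon$. Lemma 12 now gives the error bound. It also shows that the budget is not exceeded, by (11) and the first term in the assumption on $n$. ∎

*Proof of Theorem 7.* For the upper bound, run Screen on the log with region $\mathcal X$, scale $q$ and $B^y=Z\mathbf 1\{Y=y\}$. Then $\eta_y\le\beta_y\le\Gamma\eta_y$. By Lemma 10, with probability at least $1-\delta/3$, the regret is at most $\epsilon/2$ and the abstention rate is at most $512\Gamma\nu+\epsilon/2$.

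Make the classifier also abstain independently with probability $\Gamma\nu$. Its regret is still at most $\epsilon/2$, and its abstention rate $r$ now lies in $[\Gamma\nu,514\Gamma\nu]$. Conditional on abstention, the best error in $\mathcal H$ is at most $\nu/r\le1/\Gamma$.

Run an optimal learner without a log on this conditional distribution, with accuracy $\epsilon/(1028\Gamma\nu)$ and failure probability $\delta/3$. A sufficiently large online sample supplies its instances with probability at least $1-\delta/3$. Using its output on abstentions gives excess error at most $\epsilon/2+r\epsilon/(1028\Gamma\nu)\le\epsilon$.

For the lower bound, let $D'$ be any distribution with best error at most $1/\Gamma$. Define $D$ as a mixture of two components. With probability $\Gamma\nu/2$, draw from $D'$ and flip the label with probability $1/(1+\Gamma)$. Otherwise output $x_0$ with the label that all classifiers give it. The best error under $D$ is at most

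$$\frac{\Gamma\nu}2\Big(\frac1\Gamma+\frac1{1+\Gamma}\Big)\le\nu.$$

In the first component, each conditional label probability $\tilde\eta_y(x)$ lies in $[\frac1{1+\Gamma},\frac\Gamma{1+\Gamma}]$. Reveal label $y$ there with probability

$$\frac{q\Gamma}{(1+\Gamma)\tilde\eta_y(x)}\in[q,\Gamma q].$$

In the second component, reveal the label with probability $q$. Averaging over the component given $(x,y)$ yields a policy with values in $[q,\Gamma q]$.

Under this policy, the first component shows each label with probability $q\Gamma/(1+\Gamma)$ at every $x$. A log of any size can thus be simulated from unlabeled instances of $D'$. Each online query to $D$ can be simulated with at most one query to $D'$.

Finally, the excess error of a classifier under $D$ is at least $\frac{\Gamma\nu}2\cdot\frac{\Gamma-1}{\Gamma+1}$ times its excess error under $D'$, and this factor is at least $\Gamma\nu/4$. A learner with a log and accuracy $\epsilon$ therefore yields a learner without a log and accuracy $4\epsilon/(\Gamma\nu)$, with the same budget and failure probability. ∎
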